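# Order-Preserving $p$-Laplacians for Submodular Hypergraphs: Comparison Principles, Cheeger Inequalities and Dirichlet Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion on a graph preserves order: a larger input gives a larger output at every vertex. We ask whether the same can hold on a submodular hypergraph. Under the $p$-Laplacian of Li and Milenkovic with $p>1$, a hyperedge has this property only if it is homogeneous. We show that every submodular hypergraph nevertheless has an order-preserving $p$-Laplacian with exactly the prescribed cut weights. The operator is explicit and reduces to the usual one on graphs and homogeneous hypergraphs. It satisfies nodal domain theorems and $k$-way Cheeger inequalities with the constants known for graphs, where the degree of a vertex is the weight of its own cut. The original operator satisfies no such Cheeger inequality. The first Dirichlet eigenvalue of the new operator can be computed to any precision in polynomial time, while for the original $2$-Laplacian this problem is NP-hard.

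## 1 Introduction

Graph Laplacians are useful in learning for two reasons. Their energy agrees with the cut function on indicator vectors, which ties the spectrum to conductance. They also obey a comparison principle: when the input of a diffusion is raised at some vertices, the output is lowered at none. The second property underlies Perron–Frobenius theory, the stability of PageRank and the monotonicity of label propagation.

To model higher-order relations, Li and Milenkovic [1] equipped each hyperedge $e$ with a symmetric submodular cut weight $w_e$. They defined a $p$-Laplacian through the energy $\sum_e\vartheta_ef_e(x)^p$, where $f_e$ is the Lovász extension of $w_e$. This generalizes the operator for homogeneous hypergraphs [2, 3], and Yoshida [4] independently introduced a version for $p=2$. Powers of Lovász extensions, or of more general seminorms, are the basis of much subsequent work [5, 6, 7, 8].

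For $p>1$, these operators lose the comparison principle. Section 5 gives a five-vertex example in which relabeling one vertex from class $0$ to class $1$ moves the prediction at another vertex from class $1$ to class $0$. This raises the following question.

*Which hypergraph cut weights are compatible with an order-preserving $p$-Laplacian?*

We make three contributions. First, we answer the question: the compatible weights are exactly the submodular ones. This is a counterpart, for every $p>1$, of Lovász's characterization of submodularity by convexity [9]. The new energy integrates minimum cuts between pairs of level sets. For each ordering of the vertices, it equals the energy of a graph that reproduces all threshold cuts without distortion. Up to a factor of $4$, it is the largest order-preserving energy with the given cut weights. For cardinality-based weights, it is the only one up to a factor depending on $p$.

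Second, we develop the spectral theory of the operator. The Cheeger inequalities in [1, 4] count the full weight of a hyperedge in the degree of each of its vertices, even if cutting off that vertex is cheap. Ours use the actual cost of cutting off the vertex and have the same constants as for graphs. With volumes measured by these degrees, the second eigenvalue for $p=2$ lies between $h_2^2/2$ and $2h_2$ for every submodular hypergraph, where $h_2$ is the Cheeger constant. The corresponding eigenvalue of [1] can tend to $0$ while $h_2=1$. We also show that the comparison principle alone forces a Cheeger inequality of this form.

Third, we separate the two operators computationally. The first Dirichlet eigenvalue of the original $2$-Laplacian is NP-hard to compute, already for hyperedges of size at most three. For the new operator it is the value of a convex program, and the inverse power method converges to the global optimum at an explicit rate.

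### 1.1 Other related works

The closest construction is that of Liu, Veldt, Song, Li and Gleich [10]. They replace a hyperedge of weight $\min\{|S|,|e\setminus S|,\delta\}$ by a directed graph with two auxiliary vertices, and they obtain a local Cheeger-type guarantee. Sums of such gadgets cover all cardinality-based weights. Eliminating the auxiliary vertices leaves an order-preserving energy, but changes the cut weight: for $p=2$ it becomes $(|S|^{-1}+|e\setminus S|^{-1}+\delta^{-1})^{-1}$. Moreover, general submodular functions have no representation by directed graphs with auxiliary vertices [11].

Fixed clique expansions [12] also preserve order, but their distortion grows with the hyperedge size. Ameranis et al. [6] prove a maximum principle for norm-based diffusions. Such a principle bounds one solution by constants, whereas we need to compare two arbitrary solutions. To our knowledge, no exact order-preserving extension of general submodular weights was known for any $p>1$.

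Our nodal domain and Cheeger arguments follow the outline of Tudisco and Hein [13] and of [1]. As in those papers, the lower bound in terms of $h_m$ involves the number $m$ of nodal domains. Bounds free of this number are known for linear graph Laplacians [14, 15] and are not pursued here.

Section 2 fixes notation and recalls the criterion for order preservation. Section 3 constructs the operator and studies its spectrum. Section 4 treats algorithms, and Section 5 gives examples. Proofs are collected in the Appendix.

## 2 Mathematical Preliminaries

Unless stated otherwise, $p>1$. We write $x\vee x'$ and $x\wedge x'$ for the coordinatewise maximum and minimum, $x^\pm=(\pm x)\vee0$, and $\{x>t\}=\{v:x_v>t\}$. The vector $x|_A$ equals $x$ on $A$ and $0$ elsewhere. The maps $\varphi_p(x)=\operatorname{sgn}(x)|x|^{p-1}$ and $x^{\langle p\rangle}=\operatorname{sgn}(x)|x|^p$ act coordinatewise. The symbol $\nabla$ denotes the subdifferential.

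### 2.1 Submodular Hypergraphs and Their Laplacians

A submodular hypergraph $G$ has a vertex set $V=[N]$, vertex weights $\mu_v>0$ and a hyperedge set $E$. Each $e\in E$ has a scale $\vartheta_e>0$ and a submodular function $w_e:2^e\to[0,1]$ with maximum $1$, such that $w_e(\emptyset)=0$ and $w_e(S)=w_e(e\setminus S)$. As in [1], $w_e(\{v\})>0$ for $v\in e$. The hyperedge is *homogeneous* if $w_e(S)=1$ whenever $\emptyset\ne S\ne e$. It is *cardinality-based* if $w_e(S)=\omega(|S|)$, in which case $\omega$ is concave. The largest hyperedge size is $\zeta(E)$.

Let $U=\operatorname{diag}(\mu)$ and $\|x\|^p=\sum_v\mu_v|x_v|^p$, and put
$$\operatorname{vol}(S)=\sum_{v\in S}\mu_v,\qquad \operatorname{vol}(\partial S)=\sum_e\vartheta_ew_e(S\cap e),\qquad c(S)=\frac{\operatorname{vol}(\partial S)}{\min\{\operatorname{vol}(S),\operatorname{vol}(\bar S)\}}.$$
For $k\ge2$, the Cheeger constant $h_k$ is the minimum of $\max_ic(S_i)$ over disjoint nonempty sets $S_1,\dots,S_k$. The hypergraph is *connected* if $h_2>0$. We distinguish the degree $d_v$ of [1] from the *cut degree* $\hat d_v$ used in [10, 12]:
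$$d_v=\sum_{e\ni v}\vartheta_e,\qquad \hat d_v=\operatorname{vol}(\partial\{v\})\le d_v,\qquad \tau=\max_v\frac{d_v}{\mu_v},\qquad\hat\tau=\max_v\frac{\hat d_v}{\mu_v}.$$

The Lovász extension $f_e(x)=\int_{\mathbb R}w_e(\{x>t\}\cap e)\,dt$ is a seminorm. For an ordering $v_1,\dots,v_r$ of $e$, let
$$S_i=\{v_1,\dots,v_i\},\qquad y_i=w_e(S_i)-w_e(S_{i-1}).$$
Then $f_e(x)=\sum_iy_ix_{v_i}$ whenever $x_{v_1}\ge\dots\ge x_{v_r}$, and $\sum_{v_i\in S}y_i\le w_e(S)$ for all $S\subseteq e$ [9]. Since $\sum_iy_i=0$, it follows that $|y_i|\le w_e(\{v_i\})$.

For $p\ge1$, the operator of [1] is $\triangle_p=\frac1p\nabla Q_p$, where $Q_p=\sum_e\vartheta_ef_e^p$. For an even, continuous, $p$-homogeneous function $\Phi$, put
$$\lambda_k(\Phi)=\inf_{A\in\mathcal F_k}\max_{x\in A}\Phi(x).\tag{1}$$
Here $\mathcal F_k$ consists of the closed symmetric subsets of $\{\|x\|=1\}$ of Krasnoselski genus at least $k$. Odd continuous maps do not decrease the genus, and the unit sphere of a $k$-dimensional subspace has genus $k$.

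Write $\lambda_k^{(p)}=\lambda_k(Q_p)$. The Cheeger inequality of [1] reads
$$\Big(\frac1\tau\Big)^{p-1}\Big(\frac{h_m}p\Big)^p\le\lambda_k^{(p)}\le\min\{\zeta(E),k\}^{p-1}h_k,\tag{2}$$
where $m$ counts the strong nodal domains of an eigenvector for $\lambda_k^{(p)}$. Our proofs use only the bound $\lambda_k^{(1)}\le h_k$ and the identity $\lambda_2^{(1)}=h_2$ [1, Theorem 4.1].

### 2.2 Relevant Background on Order Preservation

For a convex function $\Phi:\mathbb R^N\to\mathbb R$ and $t>0$, the resolvent of $\frac1p\nabla\Phi$ is
$$J_t(b)=\arg\min_x\ \frac1p\Phi(x)+\frac1{2t}\sum_v\mu_v(x_v-b_v)^2 .$$
For the quadratic energy of a graph, this is a rescaled personalized PageRank vector. The operator is *order-preserving* if $b\le b'$ implies $J_t(b)\le J_t(b')$ for all $t>0$. The following criterion comes from the theory of nonlinear Dirichlet forms [16, 17].

**Lemma 2.1.** The operator $\frac1p\nabla\Phi$ is order-preserving if and only if
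$$\Phi(x\vee x')+\Phi(x\wedge x')\le\Phi(x)+\Phi(x')\quad\text{for all }x,x'.\tag{3}$$

**Definition 2.2.** A *Markov $p$-energy* is a continuous function $\Phi\ge0$ that satisfies (3) and $\Phi(\alpha x+\beta\mathbf 1)=|\alpha|^p\Phi(x)$ for all $\alpha,\beta\in\mathbb R$. It *extends* a set function $w$ if $\Phi(\mathbf 1_S)=w(S)$ for all $S$.

Markov $p$-energies are automatically convex (Lemma A.1). Their resolvents preserve $\sum_v\mu_vx_v$ and commute with adding constants. They are therefore nonexpansive in the $\mu$-weighted $\ell_1$ norm and in $\ell_\infty$ [18].

## 3 Order-Preserving $p$-Laplacians and Their Spectra

We begin with the existing operator.

**Theorem 3.1.** The function $f_e^p$ satisfies (3) if and only if $e$ is homogeneous.

The Lovász extension reads one level set of $x$ at a time. Our replacement reads two.

**Definition 3.2.** For $A\subseteq B\subseteq e$, let $\kappa_e(A,B)=\min\{w_e(S):A\subseteq S\subseteq B\}$. With level sets taken inside $e$, define
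$$g_e(x)=p(p-1)\iint_{s<t}(t-s)^{p-2}\,\kappa_e(\{x>t\},\{x>s\})\,ds\,dt.\tag{4}$$
The *Markov $p$-Laplacian* of $G$ is $\hat\triangle_p=\frac1p\nabla\hat Q_p$, where $\hat Q_p=\sum_e\vartheta_eg_e$.

The function $\kappa_e$ is familiar from the theory of branch-width [19].

**Theorem 3.3.** The function $g_e$ is a Markov $p$-energy that extends $w_e$. Hence $\hat\triangle_p$ is order-preserving, and $\hat Q_p(\mathbf 1_S)=\operatorname{vol}(\partial S)$ for all $S$. In particular, a nonnegative symmetric set function vanishing on $\emptyset$ is extended by a Markov $p$-energy if and only if it is submodular.

The integral (4) can be viewed as a clique expansion that adapts to the ordering of $x$. Given an ordering $v_1,\dots,v_r$ of $e$, put $\kappa_{i,j}=\kappa_e(S_i,S_{j-1})$ for $0\le i<j\le r+1$. This is the least weight of a cut separating $v_1,\dots,v_i$ from $v_j,\dots,v_r$. Give the pair $v_iv_j$ the weight
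$$a_{ij}=\kappa_{i,j}-\kappa_{i-1,j}-\kappa_{i,j+1}+\kappa_{i-1,j+1},\qquad1\le i<j\le r.\tag{5}$$

**Theorem 3.4.** The weights $a_{ij}$ are nonnegative. In the graph they define, each cut $S_i$ has weight $w_e(S_i)$, and each vertex $v_i$ has degree $|y_i|\le w_e(\{v_i\})$. Whenever $x_{v_1}\ge\dots\ge x_{v_r}$,
$$g_e(x)=\sum_{i<j}a_{ij}(x_{v_i}-x_{v_j})^p,\qquad f_e(x)=\sum_{i<j}a_{ij}(x_{v_i}-x_{v_j}).\tag{6}$$

**Corollary 3.5.** We have $\hat Q_p\ge Q_p$, and $\hat Q_p\to Q_1$ pointwise as $p\to1$. If $w_e(S)=\omega(|S|)$, then for $x$ ordered as above,
$$g_e(x)=\sum_{1\le i\le r/2}\big(\omega(i)-\omega(i-1)\big)\,(x_{v_i}-x_{v_{r+1-i}})^p.\tag{7}$$
In particular, $\hat\triangle_p=\triangle_p$ on graphs and homogeneous hypergraphs.

A pair $(\lambda,x)$ with $x\ne0$ is an *eigenpair* if $\lambda U\varphi_p(x)\in\hat\triangle_p(x)$. In that case $\lambda$ equals $\hat R_p(x)=\hat Q_p(x)/\|x\|^p$. Write $\hat\lambda_k^{(p)}=\lambda_k(\hat Q_p)$.

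**Lemma 3.6.** Each $\hat\lambda_k^{(p)}$ is an eigenvalue of $\hat\triangle_p$. Every set attaining the infimum in (1) for $\hat Q_p$ contains a corresponding eigenvector.

### 3.1 Discrete Nodal Domain Theorem

Suppose that $w_e(T)=0$ for some $\emptyset\ne T\subsetneq e$. Then $w_e(S)=w_e(S\cap T)+w_e(S\setminus T)$ for all $S$, so $e$ can be split into two hyperedges [1, proof of Lemma 3.9]. Since $\kappa_e$ splits in the same way, this does not change $\hat Q_p$. When discussing nodal domains, we therefore assume that each $w_e$ is positive on all nonempty proper subsets of $e$.

Two vertices are adjacent if they share a hyperedge. The *strong nodal domains* of $x$ are the connected components of $\{x>0\}$ and of $\{x<0\}$. The *weak nodal domains* are the components of $\{x\ge0\}$ and of $\{x\le0\}$ on which $x$ is not identically zero.

**Theorem 3.7.** Let $(\lambda,x)$ be an eigenpair of $\hat\triangle_p$. If $\lambda<\hat\lambda_k^{(p)}$, then $x$ has at most $k-1$ strong nodal domains. If $G$ is connected and $\lambda\le\hat\lambda_k^{(p)}$, then $x$ has at most $k$ weak nodal domains.

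### 3.2 Higher-Order Cheeger Inequalities

**Theorem 3.8.** For every submodular hypergraph and $2\le k\le N$,
$$\Big(\frac2{\hat\tau}\Big)^{p-1}\Big(\frac{\lambda_k^{(1)}}p\Big)^p\le\hat\lambda_k^{(p)}\le2^{p-1}\lambda_k^{(1)}\le2^{p-1}h_k .$$
If $(\lambda,x)$ is an eigenpair of $\hat\triangle_p$ with $m\ge2$ strong nodal domains, then
$$\lambda\ge\Big(\frac2{\hat\tau}\Big)^{p-1}\Big(\frac{h_m}p\Big)^p .$$
In particular, $h_2^2/(2\hat\tau)\le\hat\lambda_2^{(2)}\le2h_2$.

These are the constants known for graphs [13, 20]. Compared with (2), the lower bound gains a factor $(2\tau/\hat\tau)^{p-1}$, which can equal $\zeta(E)^{p-1}$ already for cardinality-based weights. Section 5 shows that $\tau$ cannot be replaced by $\hat\tau$ in (2), even after changing the constant. Up to a constant depending on $p$, the gain is a consequence of order preservation alone.

**Theorem 3.9.** Let $\Phi$ be any Markov $p$-energy that extends $S\mapsto\operatorname{vol}(\partial S)$. Then
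$$\Big(\frac1{\hat\tau}\Big)^{p-1}\Big(\frac{\lambda_k^{(1)}}{4p^2}\Big)^p\le\lambda_k(\Phi)\le2^{p-1}\lambda_k^{(1)} .$$

### 3.3 Other Order-Preserving Extensions

A weight function can have several Markov extensions. The next result bounds their distance from $g_e$.

**Theorem 3.10.** Let $\Phi$ be a Markov $p$-energy that extends $w_e$. Then:

1) $\Phi\le4g_e$.
2) $g_e\le(|e|-1)^{p-1}\Phi$, and this factor is best possible.
3) If $w_e$ is cardinality-based, then $g_e\le(8p^2)^p\,\Phi$.

We do not know whether the factor $4$ can be replaced by $1$.

Like $\triangle_p$, the operator $\hat\triangle_p$ is set-valued, and its energy does not depend additively on the weight function. Neither feature can be avoided.

**Theorem 3.11.** On a four-element ground set:

1) No Markov $p$-energy extending $\min\{|S|,4-|S|\}$ is differentiable everywhere.
2) There is no rule that assigns a Markov extension $\Phi_w$ to every symmetric submodular $w$ with $w(\emptyset)=0$ and satisfies $\Phi_{w+w'}=\Phi_w+\Phi_{w'}$.

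## 4 Algorithms for the Markov $p$-Laplacian

In complexity statements, $p$ is a fixed rational number and the $w_e$ are given by value oracles. All weights are rational, and their bit lengths count toward the input size. Since submodular functions can be minimized in polynomial time [21], so can the quantities $\kappa_{i,j}$ be computed, and Algorithm 1 runs in polynomial time. For cardinality-based weights, (7) reduces it to sorting.

> **Algorithm 1: Evaluation of $\hat Q_p$ and $\hat\triangle_p$**
>
> **Input:** A submodular hypergraph $G$ and $x\in\mathbb R^N$.
> 1. Sort each hyperedge by nonincreasing $x$.
> 2. Compute its values $\kappa_{i,j}$ and the weights (5).
> 3. Let $H$ be the sum of the resulting graphs, each scaled by its $\vartheta_e$.
>
> **Output:** The graph $p$-energy of $H$ at $x$, which is $\hat Q_p(x)$, and the graph $p$-Laplacian of $H$ at $x$, which lies in $\hat\triangle_p(x)$.

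Vectors of small energy can be rounded to cuts.

**Theorem 4.1.** Every nonconstant $x$ has a threshold set $S=\{x>t\}$ with
$$c(S)\le p\Big(\frac{\hat\tau}2\Big)^{1-1/p}\Big(\frac{\hat Q_p(x)}{\min_\beta\|x-\beta\mathbf 1\|^p}\Big)^{1/p}.$$

We give no efficient algorithm for $\hat\lambda_2^{(p)}$. For $p=2$ it is hard to approximate already on homogeneous hypergraphs, under the small-set expansion hypothesis [3]. The two operators do differ on the localized problem. For nonempty $\Omega\subseteq V$, let $\mathbb R^\Omega$ be the space of vectors supported in $\Omega$. The *first Dirichlet eigenvalues* are
$$\lambda_\Omega^{(p)}=\min_{0\ne x\in\mathbb R^\Omega}\frac{Q_p(x)}{\|x\|^p},\qquad\hat\lambda_\Omega^{(p)}=\min_{0\ne x\in\mathbb R^\Omega}\hat R_p(x).$$

**Theorem 4.2.**

1) Approximating $\lambda_\Omega^{(2)}$ within additive error $1/3$ is NP-hard. This holds even if $\zeta(E)\le3$, $\mu\equiv1$ and the $\vartheta_e$ are polynomially bounded integers.
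2) For every submodular hypergraph, $\hat\lambda_\Omega^{(p)}$ can be approximated within additive error $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

The comparison principle also gives a global guarantee for the inverse power method (IPM) [22, 23], each step of which is a convex problem.

> **Algorithm 2: IPM for $\hat\lambda_\Omega^{(p)}$**
>
> **Input:** $G$, $\Omega$, a shift $\sigma>0$ and a number of steps $k$. Initialize $x^0=\mathbf 1_\Omega$.
>
> For $j=0,\dots,k-1$, set
> $$x^{j+1}=\arg\min_{z\in\mathbb R^\Omega}\ \tfrac1p\big(\hat Q_p(z)+\sigma\|z\|^p\big)-\langle U\varphi_p(x^j),z\rangle .$$
> **Output:** $x^k$.

**Theorem 4.3.** The values $\hat R_p(x^k)$ are nonincreasing, and for $k\ge1$,
$$\hat R_p(x^k)+\sigma\le\big(\hat\lambda_\Omega^{(p)}+\sigma\big)\Big(\frac{\operatorname{vol}(\Omega)}{\min_{v\in\Omega}\mu_v}\Big)^{\frac{p-1}{pk}}.$$

## 5 Examples

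**Label propagation.** Take a hyperedge $\{1,2,3,4\}$ with $w_e(S)=\frac12\min\{|S|,4-|S|\}$ and $\vartheta_e=2$, together with a unit edge $\{4,5\}$. Fix the labels $x_1=x_2=0$, $x_5=1$ and $x_3=s\in\{0,1\}$, and predict $u=x_4$ by minimizing the energy. The minimizer is nonnegative, and for $u\ge0$,
$$Q_2=\tfrac12(s+u)^2+(1-u)^2,\qquad\hat Q_2=s^2+u^2+(1-u)^2 .$$
The first energy gives $u=(2-s)/3$, so raising the label $s$ lowers the prediction from $2/3$ to $1/3$. The second gives $u=1/2$ for both labels. This agrees with the cut function, under which the two classes for vertex $4$ cost the same in either case.

**A large hyperedge.** Let $G$ be one hyperedge on $2n$ vertices, with $\vartheta_e=1$, $w_e(S)=\frac1n\min\{|S|,2n-|S|\}$ and $\mu_v=\hat d_v=1/n$. Then $h_2=\hat\tau=1$ and $\tau=n$. Since $f_e(x)\le\frac1n\sum_v|x_v|$, testing on the vectors supported on two fixed vertices gives $\lambda_2^{(p)}\le(2/n)^{p-1}$, which tends to $0$. In contrast, Theorem 3.8 gives $\hat\lambda_2^{(p)}\ge2^{p-1}/p^p$ for all $n$.

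**The weights used in the experiments of [1].** On nontrivial cuts these equal $\frac12+\frac1{2q}\min\{q,|S|,|e\setminus S|\}$, with an integer $q\le|e|/2$. By (7), their Markov energy is
$$g_e(x)=\tfrac12(x_{v_1}-x_{v_r})^p+\tfrac1{2q}\sum_{i=1}^q(x_{v_i}-x_{v_{r+1-i}})^p .$$

# Appendix

## A Preliminary Proofs

Write $\operatorname{osc}(x)=\max x-\min x$. Part 1 of the next lemma is known; see [24].

**Lemma A.1.** Let $\Phi$ be a Markov $p$-energy, let $F(S)=\Phi(\mathbf 1_S)$, and let $f$ be the Lovász extension of $F$.

1) $\Phi$ is convex, $\Phi^{1/p}$ is a seminorm, and $\Psi(u)=\Phi(u^{1/p})$ is convex on $\{u\ge0\}$.
2) $\Phi(x\vee\beta\mathbf 1)+\Phi(x\wedge\beta\mathbf 1)\le\Phi(x)$ for $\beta\in\mathbb R$, and $\Phi(|x|)\le\Phi(x^+)+\Phi(x^-)\le\Phi(x)$.
3) $\Phi(x)\le f(x^p)$ for $x\ge0$, and $\Phi(x)\le2^{p-1}f(x^{\langle p\rangle})$ for all $x$.
4) $\Phi(x)-\Phi(x')\le p\operatorname{osc}(x)^{p-1}f(x-x')$ for all $x,x'$.

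*Proof.* 1) Convolution with a smooth, compactly supported probability density preserves (3) and invariance under adding constants. The Hessian of the convolution therefore has nonpositive off-diagonal entries and zero row sums. It is a graph Laplacian, so it is positive semidefinite. Shrinking the density shows that $\Phi$ is convex. Then $\Phi^{1/p}$ is the gauge of the symmetric convex set $\{\Phi\le1\}$.

The function $\Psi$ satisfies (3) and is positively homogeneous of degree one. The same holds for $\int\Psi((u_v\xi_v)_v)\,\eta(\xi)\,d\xi$, where $\eta$ is a smooth probability density supported near $\mathbf 1$. This function is smooth for $u>0$. Its Hessian $H$ satisfies $Hu=0$, so $\operatorname{diag}(u)H\operatorname{diag}(u)$ is a graph Laplacian and $H\succeq0$. Shrink $\eta$, and use continuity at the boundary.

2) Apply (3) to the pairs $(x,\beta\mathbf 1)$ and $(x^+,x^-)$.

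3) By part 1, $\Psi$ is sublinear. Apply it to $x^p=\int_0^\infty\mathbf 1_{\{x^p>t\}}dt$ to get the first claim. For the second, use $\Phi(x)\le2^{p-1}(\Phi(x^+)+\Phi(x^-))$ and
$$f(x^{\langle p\rangle})=f((x^+)^p)+f((x^-)^p),\tag{8}$$
which follows from the symmetry of $F$.

4) Translate $x$ so that its entries lie in $[0,R]$, where $R=\operatorname{osc}(x)$. Fix $S$ and $\epsilon>0$, and let $z=x|_S$. Apply (3) first to $(x,\ z+\epsilon\mathbf 1_S)$ and then to $(z,\ R\mathbf 1_S-\epsilon\mathbf 1_{\bar S})$. This gives
$$\Phi(x+\epsilon\mathbf 1_S)-\Phi(x)\le\Phi(z+\epsilon\mathbf 1_S)-\Phi(z)\le\big((R+\epsilon)^p-R^p\big)F(S).$$
Hence every $\gamma\in\nabla\Phi(x)$ satisfies $\langle\gamma,\mathbf 1_S\rangle\le pR^{p-1}F(S)$, as well as $\langle\gamma,\mathbf 1\rangle=0$. Integrating over the level sets of $x-x'$ gives
$$\Phi(x)-\Phi(x')\le\langle\gamma,x-x'\rangle\le pR^{p-1}f(x-x').\qquad\square$$

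The next lemma is a special case of Topkis's monotonicity theorem [25].

**Lemma A.2.** Let $L$ be strictly convex on $\mathbb R^\Omega$, grow superlinearly and satisfy (3). Then the minimizer of $L(z)-\langle b,z\rangle$ is nondecreasing in $b$.

*Proof.* Let $z,z'$ be the minimizers for $b\le b'$. Replacing $(z,z')$ by $(z\wedge z',z\vee z')$ changes the sum of the two objectives by at most $-\langle b'-b,(z-z')^+\rangle\le0$. By uniqueness, $z=z\wedge z'$. $\square$

*Proof of Lemma 2.1.* Separable functions satisfy (3) with equality, so Lemma A.2 gives sufficiency. Conversely, let $\Phi_t(b)$ be the minimum value in the definition of $J_t(b)$. This Moreau envelope is continuously differentiable, with gradient $U(b-J_t(b))/t$. If $J_t$ preserves order, each partial derivative is nonincreasing in the other coordinates, so $\Phi_t$ satisfies (3). Finally, $\Phi_t\to\Phi/p$ pointwise as $t\to0$. $\square$

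## B Proof of Theorems 3.3 and 3.4 and Corollary 3.5

We drop the index $e$. Let $S$ and $S'$ attain $\kappa(A,B)$ and $\kappa(A',B')$. Using $S\cup S'$ and $S\cap S'$ as competitors gives
$$\kappa(A\cup A',B\cup B')+\kappa(A\cap A',B\cap B')\le\kappa(A,B)+\kappa(A',B').\tag{9}$$

**Theorem 3.4.** Applying (9) to $(S_i,S_{j-1})$ and $(S_{i-1},S_j)$ gives $a_{ij}\ge0$. Since $\kappa_{0,j}=\kappa_{i,r+1}=0$, telescoping gives
$$\kappa_{i,j}=\sum_{i'\le i,\ j'\ge j}a_{i'j'}.\tag{10}$$
The cut $S_i$ therefore has weight $\kappa_{i,i+1}=w(S_i)$, which proves the formula for $f$ in (6). Since $\kappa_{i-1,i+1}=\min\{w(S_{i-1}),w(S_i)\}$, we also obtain
$$\sum_{j>i}a_{ij}=\kappa_{i,i+1}-\kappa_{i-1,i+1}=y_i^+,\qquad\sum_{j<i}a_{ji}=\kappa_{i-1,i}-\kappa_{i-1,i+1}=y_i^-.\tag{11}$$
So $v_i$ has degree $|y_i|$.

For $s<t$, identity (10) says that $\kappa(\{x>t\},\{x>s\})$ is the sum of the $a_{ij}$ with $x_{v_j}\le s<t<x_{v_i}$. The formula for $g$ follows from
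$$p(p-1)\iint_{\beta\le s<t<\alpha}(t-s)^{p-2}\,ds\,dt=(\alpha-\beta)^p\qquad(\beta\le\alpha).$$
Subdifferentials have closed graphs, so the gradient of the sum for $g$ in (6) is a subgradient of $g$ also when $x$ has ties. This justifies Algorithm 1.

**Theorem 3.3.** By (6), $g$ is continuous on each of finitely many closed cones that cover the space. Formula (6) also shows that $g$ is positively $p$-homogeneous, is invariant under adding constants, and extends $w$. By symmetry of $w$, reversing an ordering leaves its graph unchanged, so $g$ is even.

The level sets of $x\vee x'$ and $x\wedge x'$ are the unions and intersections of those of $x$ and $x'$. Integrating (9) in (4) thus proves (3). Conversely, (3) restricted to indicator vectors is submodularity.

**Corollary 3.5.** The limit is immediate from (6). By (11),
$$\sum_{i<j}a_{ij}=\sum_iy_i^+\le w(\{v_i:y_i>0\})\le1,$$
so Hölder's inequality gives $f^p\le g$. For cardinality-based weights, concavity and symmetry of $\omega$ give $\kappa_{i,j}=\omega(\min\{i,r+1-j\})$. The weights in (7) satisfy (10), which determines them uniquely. In the homogeneous case, $g=\operatorname{osc}^p=f^p$. $\square$

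## C Proof of Theorems 3.1 and 3.11

**Theorem 3.1.** If $e$ is homogeneous, then $f_e^p=g_e$ satisfies (3). Conversely, assume (3) and fix an ordering. On the corresponding open cone, $f_e(x)=\sum_iy_ix_{v_i}>0$. The mixed derivatives $p(p-1)f_e^{p-2}y_iy_j$ must be nonpositive for $i\ne j$.

Since $y_1=w_e(\{v_1\})>0$ and $y_r=-w_e(\{v_r\})<0$, all other $y_i$ vanish. The ordering was arbitrary, so $w_e(S)=w_e(\{v\})$ whenever $v\in S\subsetneq e$. For $r\ge3$, taking $|S|=2$ shows that all singletons have the same weight. For $r=2$, this follows from symmetry. $\square$

**Theorem 3.11.** 1) Let $\Phi$ extend $w_*(S)=\min\{|S|,4-|S|\}$. For $j\ne1$ and $0\le t\le1$, inequality (3) gives
$$\Phi(\mathbf 1_{\{1\}}+t\mathbf 1_{\{j\}})\ge\Phi(\mathbf 1_{\{1,j\}})+\Phi(t\mathbf 1_{\{j\}})-\Phi(\mathbf 1_{\{j\}})=1+t^p .$$
If $\Phi$ were differentiable at $\mathbf 1_{\{1\}}$, its partial derivatives there would be nonnegative for $j\ne1$. By homogeneity, the first one would equal $p$. This is impossible, because the partial derivatives sum to zero.

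2) Let $w_{\mathrm h}$ be the homogeneous weight, and let $w_{uv}$ be the cut function of the single edge $uv$. Then $w_*+2w_{\mathrm h}=\sum_{u<v}w_{uv}$. The seminorm $\Phi_{w_{uv}}^{1/p}$ vanishes on $\mathbf 1$ and on the two coordinate vectors outside $\{u,v\}$, so $\Phi_{w_{uv}}(x)=|x_u-x_v|^p$.

Additivity would therefore make $\Phi_{w_*}+2\Phi_{w_{\mathrm h}}$ differentiable. Convex summands of a differentiable function are differentiable, which contradicts part 1. $\square$

## D Proof of Lemma 3.6 and Theorem 4.3

Let $T$ be the map $x^j\mapsto x^{j+1}$ of Algorithm 2. Put $L=\hat Q_p+\sigma\|\cdot\|^p$ and $\rho=\hat R_p+\sigma$. Since $L$ is strictly convex, even and $p$-homogeneous, $T$ is continuous, odd and homogeneous of degree one. It preserves order by Lemma A.2.

Let $x\in\mathbb R^\Omega$ with $\|x\|=1$, and let $z=Tx$. Then $U\varphi_p(x)\in\frac1p\nabla L(z)$, with the subdifferential taken in $\mathbb R^\Omega$. In particular, $z\ne0$. Euler's identity, Hölder's inequality and the fact that $L^{1/p}$ is a norm give
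$$L(z)=\langle U\varphi_p(x),z\rangle\le\|z\|,\qquad1=\langle U\varphi_p(x),x\rangle\le L(z)^{1-1/p}L(x)^{1/p}.$$
Hence $\rho(z)\le\|z\|^{1-p}\le L(z)^{1-p}\le\rho(x)$. By homogeneity, for all nonzero $x\in\mathbb R^\Omega$,
$$\rho(Tx)\le\big(\|x\|/\|Tx\|\big)^{p-1}\le\rho(x).\tag{12}$$
If $\rho(Tx)=\rho(x)$, equality holds in Hölder's inequality, and so
$$Tx=\rho(x)^{-1/(p-1)}x.\tag{13}$$
For $\Omega=V$, this implies that $x$ is an eigenvector.

**Lemma 3.6.** Take $\Omega=V$, and choose $A_j\in\mathcal F_k$ with $\max_{A_j}\hat R_p\to\hat\lambda_k^{(p)}$. The image of $A_j$ under $x\mapsto Tx/\|Tx\|$ lies in $\mathcal F_k$. So some $x_j\in A_j$ satisfies
$$\hat\lambda_k^{(p)}\le\hat R_p(Tx_j)\le\hat R_p(x_j)\le\max_{A_j}\hat R_p .$$
Any limit point $x$ of $(x_j)$ has $\hat R_p(Tx)=\hat R_p(x)=\hat\lambda_k^{(p)}$, and is an eigenvector by (13). For the second claim, take all $A_j$ equal to the given set. $\square$

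**Theorem 4.3.** Monotonicity follows from (12). By Lemma A.1(2), $\hat R_p$ has a nonnegative minimizer $x_*$ on $\mathbb R^\Omega\setminus\{0\}$. Scale it so that $\max x_*=1$, and put $\rho_*=\rho(x_*)$. By minimality, (13) holds for $x_*$.

Since $x^0\ge x_*$ and $T$ preserves order, $x^k\ge\rho_*^{-k/(p-1)}x_*\ge0$. Together with (12), this yields
$$\rho(x^k)^k\le\prod_{j=1}^k\rho(x^j)\le\Big(\frac{\|x^0\|}{\|x^k\|}\Big)^{p-1}\le\rho_*^k\Big(\frac{\|x^0\|}{\|x_*\|}\Big)^{p-1}.$$
Finally, $\|x^0\|^p=\operatorname{vol}(\Omega)$ and $\|x_*\|^p\ge\min_{v\in\Omega}\mu_v$. $\square$

## E Proof of Theorem 3.7

**Lemma E.1.** Let $(\lambda,x)$ be an eigenpair with strong nodal domains $A_1,\dots,A_m$, and let $z=\sum_i\alpha_ix|_{A_i}$. Then $\hat Q_p(z)\le\lambda\|z\|^p$. Equality forces $\alpha_i=\alpha_j$ whenever some hyperedge meets both $A_i$ and $A_j$.

*Proof.* Choose $\gamma_e\in\frac1p\nabla g_e(x)$ with $\sum_e\vartheta_e\gamma_e=\lambda U\varphi_p(x)$. Each $\gamma_e$ is supported in $e$. A hyperedge meets at most one domain of each sign, so on $e$ we have $z=\alpha x^+-\beta x^-$ for suitable $\alpha,\beta$. We claim that
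$$g_e(z)\le|\alpha|^p\langle\gamma_e,x^+\rangle+|\beta|^p\langle\gamma_e,-x^-\rangle,\tag{14}$$
with strict inequality if $x$ takes both signs on $e$ and $\alpha\ne\beta$.

First let $\alpha,\beta\ge0$, and order $e$ by $x$. For $i<j$, put $s_{ij}=x^+_{v_i}-x^+_{v_j}\ge0$ and $t_{ij}=x^-_{v_j}-x^-_{v_i}\ge0$. By (6),
$$g_e(z)=\sum_{i<j}a_{ij}(\alpha s_{ij}+\beta t_{ij})^p .$$
Differentiating at $\alpha=\beta=1$ determines both inner products in (14). The right side of (14) thus equals
$$\sum_{i<j}a_{ij}(\alpha^ps_{ij}+\beta^pt_{ij})(s_{ij}+t_{ij})^{p-1}.$$
Jensen's inequality proves (14) term by term. For $\alpha\ne\beta$, it is strict on the pairs with $x_{v_i}>0>x_{v_j}$. By (10), these pairs have total weight $\kappa_e(\{x>0\},\{x\ge0\})$, which is positive if both signs occur.

The case $\alpha,\beta\le0$ follows by evenness. If $\alpha\beta<0$, Lemma A.1(2) gives $g_e(z)\le|\alpha|^pg_e(x^+)+|\beta|^pg_e(x^-)$, and we apply the cases $(1,0)$ and $(0,1)$. This proves the claim. Summing (14) with the weights $\vartheta_e$ gives
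$$\hat Q_p(z)\le\sum_i|\alpha_i|^p\langle\lambda U\varphi_p(x),x|_{A_i}\rangle=\lambda\|z\|^p.\qquad\square$$

**Strong nodal domains.** If $x$ has $m$ strong domains, Lemma E.1 gives an $m$-dimensional subspace on which $\hat R_p\le\lambda$. Hence $\hat\lambda_m^{(p)}\le\lambda<\hat\lambda_k^{(p)}$, and $m<k$.

**Weak nodal domains.** Suppose that $x$ has weak domains $B_1,\dots,B_m$ with $m>k$. By Lemma E.1, $\hat R_p\le\lambda\le\hat\lambda_k^{(p)}$ on the span of $x|_{B_1},\dots,x|_{B_k}$. The unit sphere of this span therefore attains the infimum in (1), and $\lambda=\hat\lambda_k^{(p)}$. Lemma 3.6 gives an eigenvector $z=\sum_i\alpha_ix|_{B_i}$ with eigenvalue $\lambda$ and $\alpha_m=0$. We show that all $\alpha_i$ are equal, contradicting $z\ne0$.

By the equality case of Lemma E.1, adjacent vertices at which $x\ne0$ have the same coefficient. Since $G$ is connected, it remains to consider a component $Z$ of $\{x=0\}$ with neighbors of both signs. Its positive neighbors lie in one weak domain, with coefficient $\alpha$. Its negative neighbors lie in another, with coefficient $\beta$.

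If $x$ takes both signs on a hyperedge meeting $Z$, then $\alpha=\beta$. Otherwise, on each hyperedge $e$ meeting $Z$, either $x\ge0$ and $z=\alpha x$, or $x\le0$ and $z=\beta x$. The set $Z\cap e$ contains all zeros of $x$ in $e$. By (6), the function $t\mapsto g_e(x+t\mathbf 1_Z)$ is therefore differentiable at $0$. By (10) and the positivity of $w_e$, its derivative $D_e$ is negative if $e$ has a positive vertex, positive if $e$ has a negative vertex, and zero otherwise.

Let $D^+<0$ and $D^->0$ be the sums of $\vartheta_eD_e$ over the first two types. Pairing the eigenvalue equations of $x$ and $z$ with $\mathbf 1_Z$ gives
$$D^++D^-=0,\qquad\varphi_p(\alpha)D^++\varphi_p(\beta)D^-=0 .$$
Hence $\alpha=\beta$. $\square$

## F Proof of Theorems 3.8 and 4.1

For real $s<t$, Hölder's inequality and the convexity of $|\xi|^p$ give the estimate of [20]:
$$t^{\langle p\rangle}-s^{\langle p\rangle}=p\int_s^t|\xi|^{p-1}d\xi\le p(t-s)\Big(\frac{|s|^p+|t|^p}2\Big)^{1-1/p}.$$
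The vectors $x$ and $x^{\langle p\rangle}$ have the same ordering. By Theorem 3.4, the graph $H$ of Algorithm 1 computes both $\hat Q_p(x)$ and $Q_1(x^{\langle p\rangle})$, and the degree of $v$ in $H$ is at most $\hat d_v$. Summing the estimate over the edges of $H$ and applying Hölder's inequality gives
$$Q_1(x^{\langle p\rangle})\le p(\hat\tau/2)^{1-1/p}\,\hat Q_p(x)^{1/p}\,\|x\|^{p-1}.\tag{15}$$

**Theorem 3.8.** Lemma A.1(3) gives $\hat Q_p(x)\le2^{p-1}Q_1(x^{\langle p\rangle})$. The map $x\mapsto x^{\langle p\rangle}$ is an odd homeomorphism between the weighted $\ell_p$ and $\ell_1$ unit spheres, so it preserves the genus. Together with (15) and $\lambda_k^{(1)}\le h_k$, this proves the first chain of inequalities.

For the second claim, put $\eta=p(\hat\tau/2)^{1-1/p}\lambda^{1/p}$. For a strong domain $A_i$, let $u$ be the absolute value of $x|_{A_i}$. Lemma E.1 and (15) give $Q_1(u^p)\le\eta\|u\|^p$. Writing both sides as integrals over the level sets of $u^p$, we find a nonempty $B_i\subseteq A_i$ with $\operatorname{vol}(\partial B_i)\le\eta\operatorname{vol}(B_i)$.

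Thus $c(B_i)\le\eta$ unless $\operatorname{vol}(B_i)>\operatorname{vol}(V)/2$. At most one set is that large. If there is one, replace it by the complement of the union $W$ of the others. Then $\operatorname{vol}(W)<\operatorname{vol}(V)/2$, and subadditivity gives $c(\bar W)=\operatorname{vol}(\partial W)/\operatorname{vol}(W)\le\eta$. Hence $h_m\le\eta$. $\square$

**Theorem 4.1.** Translate $x$ so that $0$ is a $\mu$-median, and let $u=x^{\langle p\rangle}$. Then
$$Q_1(u)=\int_{\mathbb R}\operatorname{vol}(\partial\{u>t\})\,dt,\qquad\|x\|^p=\int_{\mathbb R}\min\{\operatorname{vol}(\{u>t\}),\operatorname{vol}(\{u\le t\})\}\,dt .$$
So some threshold set has conductance at most $Q_1(u)/\|x\|^p$. Apply (15) and $\|x\|\ge\min_\beta\|x-\beta\mathbf 1\|$. $\square$

## G Proof of Theorems 3.9 and 3.10

A general Markov energy comes with no graph representation like (6). We replace (15) by a rounding argument.

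**Lemma G.1.** Let $\Phi,F,f$ be as in Lemma A.1, and let $x\ge0$. Let $M$ be a nondecreasing set function on the subsets of $\{x>0\}$, with $M(\emptyset)=0$ and $M\ge F$ there. Put $b=\int_0^\infty M(\{x^p>t\})\,dt$. Then
$$f(x^p)\le4p^2\,\Phi(x)^{1/p}\,b^{1-1/p}.$$

*Proof.* Let $a=f(x^p)\le b$, and assume $a>0$. Put $\ell=a/(3pb)\le1/3$ and $\epsilon=1-\exp(-\ell)\ge5\ell/6$. For $\theta\in[0,1)$, let $t_j=\exp(\ell(j+\theta))$, $j\in\mathbb Z$. Obtain $z$ by rounding each positive entry of $x$ down to this grid.

Since $0\le x-z\le\epsilon x$, Lemma A.1(3) and the monotonicity of $M$ give $\Phi(x-z)\le\epsilon^pb$. Cutting $z$ at the grid points with Lemma A.1(2) gives
$$\Phi(z)\ge\sum_j(t_j-t_{j-1})^pF(\{x\ge t_j\})=\epsilon^p\sum_jt_j^pF(\{x\ge t_j\}).$$
The average of the last sum over $\theta$ is
$$\frac1\ell\int_0^\infty t^{p-1}F(\{x\ge t\})\,dt=\frac a{p\ell}=3b.$$
For a suitable $\theta$, the triangle inequality for $\Phi^{1/p}$ now yields
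$$\Phi(x)^{1/p}\ge\epsilon\,b^{1/p}(3^{1/p}-1)\ge\frac{5\ell}{6p}\,b^{1/p}\ge\frac{a\,b^{1/p-1}}{4p^2}.\qquad\square$$

**Theorem 3.9.** Apply Lemma G.1 to $x^+$ and $x^-$ with $M(S)=\hat\tau\operatorname{vol}(S)$, which dominates $\operatorname{vol}(\partial S)$ by subadditivity. By (8), Hölder's inequality and Lemma A.1(2),
$$Q_1(x^{\langle p\rangle})\le4p^2\,\hat\tau^{1-1/p}\,\Phi(x)^{1/p}\|x\|^{p-1}.$$
Lemma A.1(3) gives $\Phi(x)\le2^{p-1}Q_1(x^{\langle p\rangle})$. Conclude with the homeomorphism used in Appendix F. $\square$

**Theorem 3.10, part 1.** Fix $x$, drop the index $e$, and let
$$K(\delta)=\int_{\mathbb R}\kappa(\{x>s+\delta\},\{x>s\})\,ds,\qquad\text{so that}\qquad g(x)=p(p-1)\int_0^\infty\delta^{p-2}K(\delta)\,d\delta .$$

We first find, for each $\delta>0$, a vector $z$ with $x-\delta\mathbf 1\le z\le x$ and $f(z)=K(\delta)$. The minimizers for $\kappa(\{x>s+\delta\},\{x>s\})$ are closed under intersection. Let $T_s$ be the smallest one. For $s<s'$, the set $T_s\cup T_{s'}$ is feasible for $s$, and $T_s\cap T_{s'}$ is feasible for $s'$. By submodularity both are optimal, so $T_{s'}\subseteq T_s$. Put $z_v=\sup\{s:v\in T_s\}$. Then $x_v-\delta\le z_v\le x_v$, and $\{z>s\}=T_s$ for all but finitely many $s$, as required.

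For $\theta\in[0,1)$ and $j\in\mathbb Z$, define $\delta_j$ by $\delta_j^{p-1}=4^{j+\theta}$, and let $z^j$ be the corresponding vector. Since $\operatorname{osc}(x-z^{j+1})\le\delta_{j+1}$ and $f$ is a seminorm, Lemma A.1(4) gives
$$\Phi(x-z^{j+1})-\Phi(x-z^j)\le p\,\delta_{j+1}^{p-1}\big(K(\delta_j)+K(\delta_{j+1})\big).$$
As $j\to-\infty$, we have $\Phi(x-z^j)\to0$. Once $\delta_j>\operatorname{osc}(x)$, we have $f(z^j)=K(\delta_j)=0$, so Lemma A.1(4) gives $\Phi(x)\le\Phi(x-z^j)$. Summing over $j$, we obtain
$$\Phi(x)\le5p\sum_j\delta_j^{p-1}K(\delta_j).$$
Averaging over $\theta$ gives
$$\Phi(x)\le\frac{5p(p-1)}{\ln4}\int_0^\infty\delta^{p-2}K(\delta)\,d\delta=\frac5{\ln4}\,g(x)\le4g(x).$$

**Part 2.** Order $e$ by $x$, and let $c_i=(x_{v_i}-x_{v_{i+1}})\,w(S_i)^{1/p}$ for $1\le i<r$. The triangle inequality gives $g(x)\le(\sum_ic_i)^p$, while Lemma A.1(2) gives $\Phi(x)\ge\sum_ic_i^p$. Hölder's inequality proves the bound.

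For sharpness, let $w$ and $\Phi$ be the cut function and the $p$-energy of the path $v_1,\dots,v_r$ with edge weights $1/(r-1)$. For $x_{v_i}=-i$, we have $\Phi(x)=1$ and $g(x)=(r-1)^{p-1}$.

**Part 3.** Translate $x$ so that each of $x^+$ and $x^-$ has at most $r/2$ nonzero entries on $e$. The function $w$ is nondecreasing on the subsets of either support, so Lemma G.1 applies with $M=w$. It gives $f((x^\pm)^p)\le(4p^2)^p\Phi(x^\pm)$. By Lemma A.1(3) for $g$, identity (8) and Lemma A.1(2) for $\Phi$,
$$g(x)\le2^{p-1}(4p^2)^p\,\Phi(x)\le(8p^2)^p\,\Phi(x).\qquad\square$$

## H Proof of Theorem 4.2

**Part 1.** Let $\Gamma$ be a graph on $\Omega=[n]$ with adjacency matrix $A$ and independence number $\alpha(\Gamma)$, and let $1\le k\le n$ be an integer. Add one vertex $o$, set $\mu\equiv1$, and use the following hyperedges:

- every pair in $\Omega$, with $\vartheta_e=1$;
- every pair $\{v,o\}$, with $\vartheta_e=k(n-\deg_\Gamma v)$;
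- the triple $\{u,v,o\}$ for each edge $uv$ of $\Gamma$, with $\vartheta_e=4k$ and $w_e$ equal to half the cut function of the path $u,o,v$.

When $x_o=0$, a triple contributes $k(|x_u|+|x_v|)^2$. Hence $Q_2(|x|)\le Q_2(x)$, and it suffices to consider $x\ge0$. For such $x$, with $C=n+kn-k$,
$$Q_2(x)=C\|x\|^2+k\,x^{\mathsf T}(I+A)x-\Big(\sum_vx_v\Big)^2 .$$

The Motzkin–Straus theorem [26] states that the minimum of $x^{\mathsf T}(I+A)x$ over the probability simplex is $1/\alpha(\Gamma)$. Thus $\alpha(\Gamma)\le k$ implies $\lambda_\Omega^{(2)}\ge C$. If $\alpha(\Gamma)>k$, the indicator of an independent set of size $k+1$ gives $\lambda_\Omega^{(2)}\le C-1$. An approximation within $1/3$ therefore decides the independent set problem.

**Part 2.** By Lemma A.1(2), we may restrict the minimization to $x\ge0$. Substituting $u=x^p$ gives
$$\hat\lambda_\Omega^{(p)}=\min_{u\in P}\Psi(u),\qquad\Psi(u)=\hat Q_p(u^{1/p}),\qquad P=\Big\{u\in\mathbb R^\Omega:u\ge0,\ \sum_v\mu_vu_v=1\Big\}.$$
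By Lemma A.1(1), $\Psi$ is convex. Its values at the vertices of $P$ are $\hat d_v/\mu_v$, so $0\le\Psi\le\hat\tau$ on $P$.

After eliminating one coordinate of $u$, the set
$$\mathcal K=\{(u,t):u\in P,\ \Psi(u)\le t\le\hat\tau+1\}$$
is a full-dimensional convex body containing $P\times[\hat\tau,\hat\tau+1]$. It thus has explicit inner and outer balls of polynomial encoding length.

For rational $u$, the ordering of $u^{1/p}$ is known exactly, so Algorithm 1 computes the weights (5) exactly. Formula (6) then evaluates $\Psi(u)$ to any prescribed precision in polynomial time. This gives a weak membership oracle for $\mathcal K$.

A linear function can be minimized within error $\epsilon$ over a convex body with such balls and such an oracle, in time polynomial in the encoding length and $\log(1/\epsilon)$ [21, Section 4.3]. Minimizing $t$ over $\mathcal K$ gives $\hat\lambda_\Omega^{(p)}$ to the required precision. $\square$
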